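# A Randomized Path-Following Algorithm for Sparse Convex QP with Nearly Quadratic Bit Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized long-step path-following algorithm for convex quadratic programming (CQP) with integer data, $m$ equality constraints and Hessian $VE^2V^T+Q$, where $V$ has $l$ columns and $E,Q$ are diagonal. Given a bound $R$ on some primal-dual optimal solution, it finds an $\epsilon$-feasible, $\epsilon$-optimal point in an expected $\tilde O((1+m+l)SL^2)$ *bit* operations. Here $S$ counts the dimensions and nonzero entries of the data, $\Gamma$ bounds those entries, and $L=\lceil\log_2(2S\Gamma R/\epsilon)\rceil$. Apart from $L^2$ and logarithmic factors, this is the cost of solving a single normal equation by conjugate gradients in exact arithmetic. A general positive semidefinite $Q$ is allowed if the number $n$ of variables is added to $l$. Thus, when $S=\tilde O(n)$ and $L$ is polylogarithmic, linear and convex quadratic programs take $\tilde O(n^2)$ expected bit operations, without fast matrix multiplication. The main tool is a preconditioner that stores an accurate inverse as a matrix of rank at most twelve modulo one large integer.

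## 1 Introduction

This paper concerns the number of bit operations needed to solve the CQP problem
$$\min\{\tfrac12x^T\mathbf Qx+c^Tx:\ Ax=b,\ x\ge0\},\qquad \mathbf Q=VE^2V^T+Q, \tag{1}$$
where $A$ is $m\times n$, $V$ is $n\times l$, $E$ is diagonal and $Q$ is symmetric positive semidefinite.

Lu, Monteiro and O'Neal [13] solve (1) by a path-following method with an iterative linear solver. Their search directions come from a system of order $m+l$, the hybrid augmented normal equation (HANE). They prove a bound of $O(n^2\log\epsilon^{-1})$ outer iterations, and bound the inner iterations in terms of the quality of a preconditioner. If $Q$ is diagonal and the input has size $S$, then conjugate gradients solve one HANE in $O((m+l)S)$ exact arithmetic operations, however ill-conditioned it is. It is natural to ask whether the entire optimization problem can be solved at this cost, and whether this is possible in finite precision.

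We answer both questions affirmatively, up to logarithmic factors, for a randomized algorithm that is given a bound on an optimal solution (Corollary 2.3). The result extends to monotone linear complementarity problems (Theorem 2.2). No rank, nondegeneracy, strict feasibility or matrix condition number assumption is made.

The algorithm has two parts. The first reduces the duality gap bound by a factor of four using one fixed inverse matrix. It performs a nearly linear number of inner iterations. Each changes one entry of a right-hand side and reads a few linear functions of the solution. The second part, which is the main contribution, is a preconditioner supporting these operations. A small random perturbation turns a nonsingular integer matrix of order $k$ into a multiple of an integer matrix $K$ for which $\mathbb Z^k/K\mathbb Z^k$ has at most five generators. The fractional part of $K^{-1}$ is then determined by 24 linear systems. Since $K^{-1}$ is small, its fractional part determines it completely. The preconditioner is built from $O(k)$ matrix-vector products, and each later update or reading costs nearly linear time in $k$.

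We now compare with earlier work, suppressing the dependence on $L$. Let $\omega$ be the exponent of matrix multiplication. Linear programs can be solved in about $n^\omega$ operations [4, 19], in $\tilde O(mn+m^{2.5})$ operations [3], or in $\tilde O(\sqrt m(S+m^2))$ operations [12]. The bit complexity of methods of this kind is studied in [9]. These bounds are at least $m^\omega$ however sparse $A$ is. Our bound $\tilde O(mS)$ is smaller when $S$ is polynomially smaller than $m^{\omega-1}$.

For one sparse linear system, bit complexity below $n^\omega$ was obtained by Peng and Vempala [15] and improved by Nie [14]. Kelner [10] recently matched the conjugate gradient bound up to logarithmic factors. Calling such a solver in each iteration of a short-step method costs a factor $\sqrt n$ more than our bound. Ghadiri, Peng and Vempala [8] extended [15] to $p$-norm regression and pointed to sparse linear programs as a further target.

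Several ingredients come from earlier work. The paper [19], which uses a dense inverse and exact real arithmetic, samples from a nonlinear residual through a tree of Johnson–Lindenstrauss sketches. Our inner iteration follows that plan. We analyze it in full because we need a finite-precision version for monotone problems. Random coordinate updates of nonexpansive maps are studied in [5].

Low-rank descriptions of an integer inverse modulo its denominator appear in Storjohann's outer product adjoint formula [17] and in the Smith massagers of [2]. Eberly, Giesbrecht and Villard [7] showed that random integer matrices have few nontrivial invariant factors. We solve the 24 systems by Dixon's lifting [6]. That step alone gives a bound of the kind proved in [10], and we claim no novelty for it or for the perturbation that makes it cheap.

Section 2 describes the outer iteration and states the main results. Section 3 bounds the number and cost of the inner iterations. Section 4 contains the deferred proofs, and Section 5 closes with some remarks.

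### 1.1 Terminology and Notation

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $e$ for the vector of ones, and $e_i$ for the $i$th unit vector. Scalar functions act on vectors componentwise. The residue of an integer $z$ modulo $\Delta$ that lies in $(-\Delta/2,\Delta/2]$ is denoted by $[z]_\Delta$.

Bit operations are counted on a logarithmic-cost random access machine with fair random bits. The notation $\tilde O(t)$ means $t\log^{O(1)}(2+t)$. Multiplication, division, extended greatest common divisors and rational reconstruction take $\tilde O(w)$ bit operations on $w$-bit integers [16, 18]. Rational reconstruction recovers a fraction with numerator and denominator at most $B$ in absolute value from its residue modulo an integer that exceeds $2B^2$ and is coprime to the denominator.

A number is *short* if it is an integer multiple of a power of two of size $2^{-O(L)}$ and has absolute value at most $2^{O(L)}$. A vector or matrix is short if its entries are.

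## 2 Outer Iteration Framework

Subsection 2.1 states the algorithm and its complexity. Subsection 2.2 reduces one outer iteration to a nonlinear equation involving a fixed matrix.

### 2.1 A Path-Following Algorithm for Monotone Problems

Consider the linear complementarity problem
$$s=Mx+q,\qquad x,s\ge0,\qquad x^Ts=0 \tag{2}$$
of order $N$. Let $R\ge1$ and $1/\epsilon\ge1$ be given powers of two. For the parameters $\Gamma\ge1$ and $S$ in the following assumptions, put $L=\lceil\log_2(2S\Gamma R/\epsilon)\rceil$.

**Assumption 1** We have $z^TMz\ge0$ for all $z$, and $M=M_0+UW^T$, where $M_0$ is nonnegative diagonal and $U,W$ have $k\ge1$ columns. The entries of $M_0,U,W,q$ are integers of absolute value at most $\Gamma$.

**Assumption 2** Problem (2) has a solution $(x^*,s^*)$ with $\|x^*\|_\infty\le R$.

**Assumption 3** We have $S\ge N+k$, and each of $U,W,U^T,W^T$ can be multiplied by a vector of $w$-bit integers in $\tilde O(S(w+L))$ bit operations.

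Assumption 3 holds when $S$ is $N+k$ plus the number of nonzero entries of $U$ and $W$. It also covers dense structured factors, such as Toeplitz matrices.

As in [11], we obtain a starting point by adding one variable. Replace $M$ and $q$ by
$$\begin{pmatrix}M&e\\-e^T&0\end{pmatrix},\qquad\begin{pmatrix}q\\(N+1)R\end{pmatrix}.$$
This preserves monotonicity, adds two columns to $U$ and $W$, and changes $S$ by a constant factor. The vector $(x^*,0)$ solves the enlarged problem, and its last slack is at least $R$. Unless stated otherwise, all symbols now refer to the enlarged problem, so $N\ge2$.

For $\nu>0$ define the wide neighborhood
$$\mathcal N(\nu)=\{x>0:\ s=Mx+q\text{ satisfies }x_is_i\ge\nu^2\text{ for all }i,\ \ x^Ts\le2N\nu^2\}.$$

**Proposition 2.1** *The following statements hold.*

1. *A power of two $\nu_0=2^{O(L)}$ and a short $x^0\in\mathcal N(\nu_0)$ can be found in $\tilde O(SL)$ bit operations.*
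2. *If $x\in\mathcal N(\nu)$, then $\sum_{i<N}x_i\le NR$ and $x_N\le2N\nu^2$. If also $\nu\le\nu_0$ and $2N\nu^2>\epsilon$, then all $x_i$ and $s_i$ lie between $2^{-O(L)}$ and $2^{O(L)}$.*

**Proof:** Take $x^0=(Re,t)$ with $t=3\nu_0^2/(2R)$. Choose $\nu_0$ so large that the original data satisfy $\|RMe+q\|_\infty\le t/3$. The last slack is $R$ and the others lie in $[2t/3,4t/3]$. Hence all products lie in $[\nu_0^2,2\nu_0^2]$.

The first bound in statement 2 follows from $s_N\ge0$. Monotonicity gives $(x-x^*)^T(s-s^*)\ge0$, so $Rx_N\le x^Ts^*\le x^Ts$. This proves the second bound. The upper bounds on $x$ and $s=Mx+q$ follow, and $x_is_i\ge\nu^2$ gives the lower bounds. ∎

**Path-Following Algorithm:**

1. Set $x=x^0$ and $\nu=\nu_0$.
2. While $2N\nu^2>\epsilon$, make the following *attempt* with fresh random bits.
   - (a) Scale the problem at $x$ (Subsection 2.2).
   - (b) Build a modular preconditioner (Subsection 3.2).
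   - (c) Run the coordinate iteration (Subsection 3.1) and form a candidate $x^+$.
   - (d) Test exactly whether $x^+\in\mathcal N(\nu/2)$. If so, set $x\leftarrow x^+$ and $\nu\leftarrow\nu/2$.
3. Return $x$ and $s=Mx+q$ without their last components.

An attempt may be abandoned before step (d), in which case $x$ and $\nu$ are unchanged. The next two results are proved in Subsection 4.1.

**Theorem 2.2** *Suppose that the original problem (2) satisfies Assumptions 1–3. The algorithm stops after an expected $\tilde O(kSL^2)$ bit operations. In terms of the original data, its output always satisfies*
$$x,s\ge0,\qquad\|s-Mx-q\|_\infty\le\epsilon,\qquad x^Ts\le\epsilon,\qquad\|x\|_1\le SR.$$

**Corollary 2.3** *Let $A,b,c,V,E,Q$ in (1) have integer entries of absolute value at most $\Gamma$. Suppose that (1) has an optimal solution $x^*$, with multiplier $y^*$ for $Ax=b$, such that $\|(x^*,y^*)\|_\infty\le R$. Let $S$ be $n+m+l$ plus the number of nonzero entries of $A,V,Q$. Let $l'\le n$ be the number of columns of $Q$ with a nonzero off-diagonal entry. Then, in an expected*
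$$\tilde O\big((1+m+l+l')\,SL^2\big)$$
*bit operations, one can compute $x,s\ge0$ and $y$ such that*
$$\|Ax-b\|_\infty\le\epsilon,\qquad\|A^Ty+s-\mathbf Qx-c\|_\infty\le\epsilon,\qquad x^Ts\le\epsilon,$$
*and the objective value at $x$ exceeds the optimal value by at most $\epsilon$.*

### 2.2 Framework for Computing a Step

Fix $x\in\mathcal N(\nu)$. Choose powers of two $d_i$ with $x_i/(2s_i)\le d_i^2\le2x_i/s_i$, and put
$$D=\mathrm{Diag}(d),\qquad\bar x=D^{-1}x/\nu,\qquad\bar s=Ds/\nu,\qquad\bar M=DMD.$$
Since $\bar x_i\bar s_i\ge1$ and $1/2\le\bar x_i/\bar s_i\le2$, we have
$$\bar x_i,\ \bar s_i\ge1/\sqrt2,\qquad\bar x^T\bar s\le2N. \tag{3}$$
The slack of a point $\nu D\hat x$ is $\nu D^{-1}\hat s$, where $\hat s=\bar s+\bar M(\hat x-\bar x)$.

Let $J=(I+\bar M)^{-1}$ and $C=2J-I$. Monotonicity gives $\|z-\bar Mz\|\le\|z+\bar Mz\|$ for all $z$. Therefore
$$\|C\|\le1,\qquad\|J\|\le1,\qquad\|\bar MJ\|=\|I-J\|\le1. \tag{4}$$

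We aim at a point whose coordinate pairs lie on a curve slightly above the hyperbola $\xi\sigma=1/4$. With $\delta=2^{-7}$, define
$$g(t)=\frac{\delta}{1+|t|},\qquad\xi(t)=\tfrac12\exp(t)+g(t),\qquad\sigma(t)=\tfrac12\exp(-t)+g(t).$$
For $u\in\mathbb R^N$, abbreviate $\xi=\xi(u)$ and $\sigma=\sigma(u)$, and write
$$v=\xi-\sigma=\sinh u,\qquad\phi=\xi+\sigma=\cosh u+2g(u).$$
Similarly, let $\bar v=\bar x-\bar s$ and $\bar\phi=\bar x+\bar s$. Define
$$x(u)=\bar x+J(\phi-\bar\phi),\qquad r(u)=2(x(u)-\xi).$$
Direct substitution, with $r=r(u)$, gives
$$x(u)=\xi+r/2,\qquad\bar s+\bar M(x(u)-\bar x)=\sigma-r/2, \tag{5}$$
$$v+r=\bar v+C(\phi-\bar\phi). \tag{6}$$
Thus a zero of $r$ gives a feasible point on the curve.

**Lemma 2.4** *There is a vector $u^*$ with $r(u^*)=0$ and $\sum_i\cosh u_i^*\le4N$.*

**Proof:** We have $\xi_i\sigma_i\le\frac14+\delta^2+\delta\cosh u_i$ and $\xi_i+\sigma_i\ge\cosh u_i$. By (3),
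$$(\xi-\bar x)^T(\sigma-\bar s)\le(\tfrac94+\delta^2)N-(\tfrac1{\sqrt2}-\delta)\sum_i\cosh u_i\le\tfrac23\Big(4N-\sum_i\cosh u_i\Big).$$
Four times the left side equals $\|\phi-\bar\phi\|^2-\|v-\bar v\|^2$. Hence (4) and (6) give
$$\|v+r-\bar v\|^2-\|v-\bar v\|^2\le\tfrac83\Big(4N-\sum_i\cosh u_i\Big). \tag{7}$$
As a function of $v$, the right side is bounded above and is negative outside a bounded set. The continuous map $v\mapsto v+r$ therefore sends a sufficiently large ball centered at $\bar v$ into itself. Brouwer's theorem gives a fixed point, and at that point the left side of (7) vanishes. ∎

Put $\ell=\lceil\log_2(8N)\rceil\ge4$. The following proposition specifies how closely the curve must be approached.

**Proposition 2.5** *Suppose that $\|u\|_\infty\le3\ell$ and $\sum_i\cosh u_i\le13N$. If $\hat x$ and $\hat s=\bar s+\bar M(\hat x-\bar x)$ differ from $\xi$ and $\sigma$, respectively, by at most $1/(512\ell)$ in every component, then $\nu D\hat x\in\mathcal N(\nu/2)$.*

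**Proof:** We have $1/(512\ell)\le g(u_i)\le\delta$. Hence $\hat x_i-\frac12\exp(u_i)$ and $\hat s_i-\frac12\exp(-u_i)$ both lie in $[0,2\delta]$. It follows that $\hat x>0$, that $\hat x_i\hat s_i\ge1/4$, and that
$$\hat x^T\hat s\le(\tfrac14+26\delta+4\delta^2)N\le N/2.$$
Undoing the scaling multiplies each product by $\nu^2$. ∎

## 3 Inner Iteration Complexity

Subsection 3.1 shows that $O(N\ell^4)$ coordinate updates nearly solve $r(u)=0$. Subsection 3.2 implements each update in an expected $\tilde O(kL)$ bit operations.

### 3.1 Analysis of the Coordinate Iteration

Set
$$\Lambda=256N\ell,\qquad\gamma=2^{-10}\ell^{-2},\qquad\alpha=\frac{\gamma}{48\Lambda},\qquad T=\frac{9\lceil\log_2\Lambda\rceil}{\alpha},$$
and let $\zeta$ be the largest power of two not exceeding $\Lambda^{-12}$. Then $1/\alpha\le\Lambda^3$, $T\le\Lambda^4$ and $T=O(N\ell^4)$.

Call $u\in\zeta\mathbb Z^N$ *admissible* if $\|u\|_\infty\le3\ell$. Suppose that a fixed rule assigns to each admissible $u$ a vector $\hat r$ and integers $\chi_i$ with
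$$\|\hat r-r(u)\|\le\zeta,\qquad\cosh u_i\le\chi_i\le3\cosh u_i. \tag{8}$$

**Coordinate Iteration:** Start at $u=0$ and repeat the following steps $T$ times.

1. Draw $i$ with probability $\lambda_i/\|\lambda\|_1$, where $\lambda_i=\chi_i+\hat r_i^2$.
2. Round $h_i=\hat r_i/(4\lambda_i)$ toward zero to a multiple of $\zeta$, and add it to $u_i$.
3. Abandon the attempt if $|u_i|>3\ell$.

The map (6) contracts only weakly in coordinates where $\cosh u_i$ is large, so these are visited more often. Lemma 2.4 will keep their total weight nearly linear in $N$. We measure progress by
$$\Phi(u)=\sum_i\big[\cosh u_i-\cosh u_i^*-(u_i-u_i^*)\sinh u_i^*\big],$$
and let $\Omega=\{u:\Phi(u)\le100N\ell\}$. The values of $v,\phi$ at $u^*$ are denoted by $v^*,\phi^*$.

**Lemma 3.1** *We have $\Phi(0)\le4N\ell$, and $\sum_i\cosh u_i\le2\Phi(u)+12N$ for all $u$. If $u\in\Omega$, then $\|u\|_\infty\le3\ell$, $\sum_i\cosh u_i\le\Lambda$, $\|v-v^*\|\le\Lambda$, and*
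$$\|\phi-\phi^*\|^2\le\|v-v^*\|^2-\gamma\Phi(u). \tag{9}$$

**Proof:** Lemma 2.4 gives $|u_i^*|\le\ln(8N)\le\ell$. Thus $\Phi(0)\le\sum_i|u_i^*|\cosh u_i^*\le4N\ell$.

For real $a,t$ we have
$$(t-a)\sinh a\le\tfrac12(\cosh t+\cosh a).$$
To see this, assume by symmetry that $a\ge0$. The case $t\le a$ is clear. For $t>a$, use $t-a\le\frac12(1+\cosh(t-a))$ and $\cosh a\cosh(t-a)\le\cosh t$. Summing this inequality over the coordinates gives
$$\sum_i\cosh u_i\le2\Phi(u)+3\sum_i\cosh u_i^*\le2\Phi(u)+12N.$$
On $\Omega$ this is at most $203N\ell$. Hence $|u_i|\le\ln(406N\ell)\le3\ell$ and $\|v-v^*\|\le203N\ell+4N\le\Lambda$.

For $0<t\le3\ell$, the derivative of $\phi(t)=\cosh t+2g(t)$ is $\sinh t-2\delta(1+t)^{-2}$. Therefore
$$\cosh t-|\phi'(t)|=\min\Big\{\exp(-t)+\frac{2\delta}{(1+t)^2},\ \exp(t)-\frac{2\delta}{(1+t)^2}\Big\}\ge\gamma.$$
The same lower bound holds on $[-3\ell,0)$ by symmetry. Integration yields
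$$|v_i-v_i^*|-|\phi_i-\phi_i^*|\ge\gamma|u_i-u_i^*|.$$
Multiply by $|v_i-v_i^*|+|\phi_i-\phi_i^*|$ and sum. Convexity gives $\Phi(u)\le(v-v^*)^T(u-u^*)$, and (9) follows. ∎

**Lemma 3.2** *If $u\in\Omega$ is admissible, then the next iterate $u^+$ satisfies*
$$\mathbb E\,\Phi(u^+)\le(1-\alpha)\Phi(u)+2\zeta\Lambda.$$

**Proof:** Since $\lambda_i\ge1+\hat r_i^2$, we have $|h_i|\le1/8$. Along the step, $\cosh$ is therefore at most $2\cosh u_i\le2\lambda_i$. By Taylor's theorem, a step in coordinate $i$ increases $\Phi$ by at most
$$h_i(v_i-v_i^*)+\lambda_ih_i^2+\zeta\Lambda,$$
where the last term accounts for rounding. Consequently
$$\mathbb E\,\Phi(u^+)-\Phi(u)\le\frac{4\hat r^T(v-v^*)+\|\hat r\|^2}{16\|\lambda\|_1}+\zeta\Lambda. \tag{10}$$

Equation (6) gives $v-v^*+r=C(\phi-\phi^*)$. Hence $\|v-v^*+\hat r\|\le\|\phi-\phi^*\|+\zeta$. Squaring and using Lemma 3.1, we obtain
$$2\hat r^T(v-v^*)+\|\hat r\|^2\le-\gamma\Phi(u)+3\zeta\Lambda.$$
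Also $1\le\|\lambda\|_1\le3\Lambda+\|\hat r\|^2$. The right side of (10) is thus at most
$$-\frac{\gamma\Phi(u)+\|\hat r\|^2}{16(3\Lambda+\|\hat r\|^2)}+2\zeta\Lambda.$$
Because $\gamma\Phi(u)\le3\Lambda$, the fraction is at least $\gamma\Phi(u)/(48\Lambda)$. ∎

**Theorem 3.3** *Under (8), with probability at least $9/10$ the coordinate iteration completes its $T$ steps and ends at an admissible $u$ with $\sum_i\cosh u_i\le13N$ and $\|r(u)\|\le1/\Lambda$.*

**Proof:** Let $u^t$ be the iterates, and let $\theta$ be the first $t$ with $u^t\notin\Omega$ (infinite if there is none). By Lemma 3.1, the attempt is not abandoned before time $\theta$. Lemma 3.2 gives
$$\mathbb E\,\Phi(u^{\min(T,\theta)})\le4N\ell+2T\zeta\Lambda\le5N\ell,$$
so $\Pr(\theta\le T)\le1/20$.

The numbers $a_t=\mathbb E[\Phi(u^t)\mathbf 1_{\theta>t}]$ satisfy $a_{t+1}\le(1-\alpha)a_t+2\zeta\Lambda$. Hence
$$a_T\le\Lambda\exp(-\alpha T)+2\zeta\Lambda/\alpha\le3\Lambda^{-8}.$$
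By Markov's inequality, with probability at least $9/10$ we have $\theta>T$ and the final iterate satisfies $\Phi(u)\le\Lambda^{-6}$.

In that event Lemma 3.1 gives the bound $13N$. Moreover, $\Phi(u)\ge\frac12\|u-u^*\|^2$, and so
$$\|r\|\le2\|v-v^*\|\le2\Lambda\|u-u^*\|\le2\sqrt2\,\Lambda^{-2}\le1/\Lambda.\qquad∎$$

### 3.2 A Modular Preconditioner

We cannot afford to form $J$, or to solve a linear system at every inner iteration. We use the following object instead.

**Definition 1** Let $H\in\mathbb Z^{k\times k}$ be nonsingular. A *$w$-bit modular preconditioner* for $H$ consists of positive integers $\Delta,\tau$ and matrices $X\in\mathbb Z^{k\times12}$, $Y\in\mathbb Z^{12\times k}$, all with entries of absolute value at most $2^{32kw}$, that have the following property. There is a rational matrix $P$ with $\|P-H^{-1}\|\le2^{-w}$ such that
$$a^TPf=\frac{\tau}{\Delta}\big[(a^TX)(Yf)\big]_\Delta \tag{11}$$
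for all $a,f\in\mathbb Z^k$ of norm at most $2^w$.

**Theorem 3.4** *Let $w\ge\max\{4,\log_2k\}$ be an integer, and let $H\in\mathbb Z^{k\times k}$ satisfy $\|H\|,\|H^{-1}\|\le2^w$. A randomized algorithm produces a $w$-bit modular preconditioner for $H$ with probability at least $7/8$. It uses $O(k)$ products of $H$ and $H^T$ with vectors of $O(w)$-bit integers, and $\tilde O(k^2w)$ further bit operations.*

The proof is in Subsection 4.2. We now use this theorem to implement an attempt.

**Theorem 3.5** *Let $x\in\mathcal N(\nu)$ be short, where $\nu\le\nu_0$ is a power of two and $2N\nu^2>\epsilon$. One attempt can be carried out in $\tilde O(kSL)$ bit operations so that $x^+\in\mathcal N(\nu/2)$ with probability at least $1/2$. An accepted $x^+$ is short, with constants independent of those for $x$.*

**Proof:** We proceed in four steps.

*Step 1: Approximating $J$.* By Proposition 2.1, $D$ and $D^{-1}$ are short. Put
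$$\Theta=(I+DM_0D)^{-1},\qquad\bar U=DU,\qquad\bar W=DW,\qquad H_0=I+\bar W^T\Theta\bar U.$$
The matrix $H_0$ has order $k$ and plays the role of the HANE matrix of [13]. Woodbury's identity gives
$$J=\Theta-\Theta\bar UH_0^{-1}\bar W^T\Theta,\qquad H_0^{-1}=I-\bar W^TJ\bar U.$$
By (4), all these matrices have norm at most $2^{O(L)}$. In particular, no conditioning hypothesis is needed to bound $H_0^{-1}$.

For admissible $u$, compute binary approximations $\hat\xi_i,\hat\sigma_i$ within $\zeta/(16N)$ of $\xi_i,\sigma_i$, and an integer $\chi_i$ as in (8). Use a fixed rule that depends only on $u_i$. These numbers have $O(\ell)$ bits and cost $\ell^{O(1)}$ operations. Let
$$\hat f=\hat\xi+\hat\sigma-\bar\phi.$$

Round $\Theta$ to a short diagonal matrix $\hat\Theta$. Choose a power of two $\rho=2^{O(L)}$ so that
$$H=\rho(I+\bar W^T\hat\Theta\bar U),\qquad B_1=\rho\hat\Theta\bar U,\qquad B_2=\rho\hat\Theta\bar W$$
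and all the vectors $\rho\hat f$ are integral. If $\hat\Theta$ has sufficiently many digits, then $\|H\|,\|H^{-1}\|\le2^{O(L)}$. Apply Theorem 3.4 with $w$ a sufficiently large multiple of $L$. By Assumption 3, this costs $\tilde O(kSL)$. Condition on its success, and define
$$\hat J=\hat\Theta-\rho^{-1}B_1PB_2^T.$$

For any prescribed constant $c_0$, these choices can ensure $\|\hat J-J\|\le2^{-c_0L}$. We choose $c_0$ so that, for all admissible $u$,
$$(1+\|\bar M\|)\,\|(\hat J-J)\hat f\|\le\zeta/8.$$
Let $\tilde x=\bar x+\hat J\hat f$. Since $\|\hat f-(\phi-\bar\phi)\|\le\zeta/8$, the bounds (4) give
$$\|\tilde x-x(u)\|\le\zeta/4,\qquad\|\bar M(\tilde x-x(u))\|\le\zeta/4. \tag{12}$$
Thus the rule $\hat r=2(\tilde x-\hat\xi)$ satisfies (8).

*Step 2: Reading the residual.* Fix a binary tree of depth at most $\ell$ with leaves $1,\dots,N$, in which every internal node has two children. Identify each node $\mathcal I$ with its set of leaves. Draw $\kappa=O(\ell^3)$ independent uniform vectors $a_j\in\{\pm1\}^N$, with the constant chosen in Step 3. Let $a_{j,\mathcal I}$ agree with $a_j$ on $\mathcal I$ and vanish elsewhere. Each coordinate lies in the support of at most $\kappa(\ell+1)$ of these vectors.

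Compute $B_1X$, $YB_2^T$ and all the rows $a_{j,\mathcal I}^TB_1X$ modulo $\Delta$. This takes 24 products with vectors of $O(kL)$-bit integers and $\tilde O(N)$ additions, so it costs $\tilde O(kSL)$. During the iteration, maintain:

- the twelve components of $YB_2^T(\rho\hat f)$ modulo $\Delta$;
- the short numbers $a_{j,\mathcal I}^T(\bar x+\hat\Theta\hat f-\hat\xi)$;
- the sums $\sum_{i\in\mathcal I}\chi_i$.

They can be initialized within the same bound. A change of one $u_i$ updates them in $\tilde O(kL)$ bit operations.

For $w$ large enough, the integer vectors $B_1^Ta_{j,\mathcal I}$ and $B_2^T(\rho\hat f)$ have norm at most $2^w$. Formula (11) then gives any $a_{j,\mathcal I}^T\hat r$ *exactly*, as a rational number, in $\tilde O(kL)$ bit operations. Here and below, the cost of one inner iteration also suppresses powers of $\ell$.

*Step 3: Drawing a coordinate.* Define
$$\lambda(\mathcal I)=\sum_{i\in\mathcal I}\lambda_i,\qquad\psi(\mathcal I)=\sum_{i\in\mathcal I}\chi_i+\frac1\kappa\sum_{j=1}^\kappa(a_{j,\mathcal I}^T\hat r)^2.$$
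At a leaf, $\psi(\{i\})=\lambda_i$. Call $u$ *good* if $|\psi(\mathcal I)-\lambda(\mathcal I)|\le\lambda(\mathcal I)/(8\ell)$ at every node.

Descend from the root, choosing between the two children in proportion to their $\psi$-values. Let $i$ be the leaf reached, and let $\pi_i$ be the product of the branching probabilities. Accept $i$ with probability
$$\min\{1,\ \lambda_i/(2\pi_i\psi(\mathrm{root}))\},$$
and otherwise descend again. These probabilities are rational, so they can be realized exactly with fair bits, in expected time nearly linear in their length.

If $u$ is good, then
$$\pi_i\ge\Big(1-\frac1{4\ell}\Big)^{\ell}\frac{\lambda_i}{\|\lambda\|_1}\ge\frac{3\lambda_i}{4\|\lambda\|_1},\qquad\frac78\le\frac{\psi(\mathrm{root})}{\|\lambda\|_1}\le\frac98.$$
The minimum is then attained by its second argument. One descent therefore outputs $i$ with probability $\lambda_i/(2\psi(\mathrm{root}))$, and outputs some index with probability at least $4/9$. Hence the accepted index has exactly the required distribution, at expected cost $\tilde O(kL)$.

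It remains to justify reusing the signs. For fixed $z$ and $0<\eta\le1/2$, the estimate of Achlioptas [1] gives
$$\Pr\Big(\Big|\kappa^{-1}\sum_j(a_j^Tz)^2-\|z\|^2\Big|>\eta\|z\|^2\Big)\le2\exp(-\kappa\eta^2/8).$$
The ideal iteration of Subsection 3.1 depends on $\hat J$ but not on the signs. Take $\eta=1/(8\ell)$ and choose $\kappa=O(\ell^3)$ so that $4NT\exp(-\kappa\eta^2/8)\le1/20$. With probability at least $19/20$, every state at which the ideal iteration draws an index is good.

For fixed signs, a trajectory that draws only at good states has the same probability in the implemented and ideal iterations. Thus, with probability at least $9/10-1/20$, the implementation draws only at good states and reaches the conclusion of Theorem 3.3.

*Step 4: Forming the candidate.* Read all components of $\tilde x=\hat\xi+\hat r/2$ at the leaves. Round $\tilde x$ to a vector $\hat x$ on a binary grid of mesh $2^{-O(L)}$, so that
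$$(1+\|\bar M\|)\|\hat x-\tilde x\|\le\zeta/2.$$
Set $x^+=\nu D\hat x$. If the conclusion of Theorem 3.3 holds, then (5) and (12) show that $\hat x$ and $\hat s$ are within
$$1/(2\Lambda)+\zeta\le1/(512\ell)$$
of $\xi$ and $\sigma$. Proposition 2.5 gives $x^+\in\mathcal N(\nu/2)$. The grid depends only on the magnitude bounds in Proposition 2.1. Hence the lengths of the iterates do not accumulate.

The expected work until completion, or until the first state that is not good, is $\tilde O(kSL+TkL)=\tilde O(kSL)$. Abandon every attempt that exceeds twenty times this bound, or in which an operation is undefined. This limits the cost even if the preconditioner is faulty. By Markov's inequality, the success probability is at least
$$\tfrac78\big(\tfrac9{10}-\tfrac1{20}-\tfrac1{20}\big)>\tfrac12.\qquad∎$$

## 4 Technical Results

Subsection 4.1 derives the main results from Theorem 3.5. Subsection 4.2 constructs the preconditioner.

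### 4.1 Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2:** The exact test in step 2(d) ensures that $x\in\mathcal N(\nu)$ throughout. The algorithm stops after $O(L)$ successful attempts. By Theorem 3.5, each success needs at most two attempts in expectation. The expected total cost is therefore $\tilde O(kSL^2)$.

For the original problem, the residual $s-Mx-q$ of the output equals $e$ times the deleted variable. At termination, Proposition 2.1 bounds that variable by $2N\nu^2\le\epsilon$. The other assertions follow from the same proposition and the definition of $\mathcal N(\nu)$. ∎

**Proof of Corollary 2.3:** Use the variables $(x,y^+,y^-)$ and the data
$$M=\begin{pmatrix}\mathbf Q&-A^T&A^T\\A&0&0\\-A&0&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\\b\end{pmatrix}.$$
This problem is monotone. It is solved by $x^*$ together with the positive and negative parts of $y^*$. With
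$$Z_1=\begin{pmatrix}VE\\0\\0\end{pmatrix},\qquad Z_2=\begin{pmatrix}A^T\\0\\0\end{pmatrix},\qquad Z_3=\begin{pmatrix}0\\I\\-I\end{pmatrix},$$
we have
$$M=\mathrm{Diag}(Q,0,0)+Z_1Z_1^T+Z_3Z_2^T-Z_2Z_3^T.$$
Place the diagonal of $Q$ in $M_0$. Write its off-diagonal part as a sum of $l'$ products of a column with a unit row. Assumptions 1–3 then hold with $k\le1+l+2m+l'$ and size parameter $O(S)$.

Apply Theorem 2.2 with tolerance $\epsilon'$. Let $y=y^+-y^-$, and let $s$ be the first block of the slack. The three displayed inequalities of the corollary hold with $\epsilon'$, the first because the other two slack blocks are nonnegative. By convexity, the objective value at $x$ exceeds the optimal value by at most
$$(\mathbf Qx+c)^T(x-x^*)\le y^T(Ax-b)+x^Ts+\epsilon'(\|x\|_1+\|x^*\|_1)=O(\epsilon'SR).$$
It suffices to take $\epsilon'$ to be a power of two that is a small constant multiple of $\epsilon/(SR)$. This changes $L$ by a constant factor. ∎

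### 4.2 Proof of Theorem 3.4

Let $\beta=2^{8w}$. In this subsection, random entries are independent and uniform on $\{0,\dots,\beta-1\}$. Such an entry falls in a given residue class modulo a prime $p$ with probability at most $1/p+1/\beta$.

Let $G_1$ be a random diagonal matrix, and let $G_2=(t_{i-j})$ be a Toeplitz matrix with $2k-1$ random parameters. Define
$$K=I+\beta(G_1+G_2)+\beta^3H,\qquad\tau=\beta^3,\qquad P=\tau K^{-1}.$$
Then $\|K/\tau-H\|\le3k/\beta\le3\cdot2^{-7w}$. The Neumann series and the triangle inequality give
$$\|P\|\le2^{w+1},\qquad\|P-H^{-1}\|\le6\cdot2^{-5w}\le2^{-w},\qquad\|K\|\le\beta^4. \tag{13}$$

Since $K\equiv I\pmod\beta$, every leading principal minor of $K$ is odd, and hence nonzero. Each has absolute value at most $\beta^{4k}=2^{32kw}$, so it has at most $32kw$ prime divisors.

Put $p_0=2^{11}k^2w$. The assumptions on $w$ imply $\beta\ge12kp_0$. We call a prime *large* if it exceeds $p_0$, and *small* otherwise.

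**Lemma 4.1** *With probability at least $1-5/128$, the nullity of $K$ is at most 1 modulo every large prime and at most 5 modulo every small prime.*

**Proof:** For large primes, fix $G_2$ and reveal the diagonal of $G_1$ in order. Write the leading $j\times j$ block of $K$ as
$$K_j=\begin{pmatrix}K_{j-1}&a\\f^T&\eta\end{pmatrix}.$$
Modulo $p$, the nullity of $K_j$ exceeds that of $K_{j-1}$ by at most one. It increases only if the two matrices have equal rank. Equal rank requires $f^T=y^TK_{j-1}$ and $a=K_{j-1}z$ for some $y,z$, and then forces $\eta=y^Ta$. Thus at most one residue of $\eta$ increases the nullity. As $\beta$ is invertible modulo $p$, the conditional probability of an increase is at most $2/p_0$.

If the final nullity is at least two, then it rises from one to two at some step $j$. In that case $p$ divides $\det K_{j-1}$, which is known before step $j$. A union bound over the steps and the prime divisors of these minors gives probability at most
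$$k\cdot32kw\cdot2/p_0=1/32.$$

The nullity modulo 2 is zero. For a small odd prime $p$, fix $G_1$ and a nonzero $z\in\mathbb F_p^k$. Let $j$ be the first index with $z_j\ne0$. Row $i$ of the equation $Kz=0$ determines $t_{i-j}$ modulo $p$ from parameters of smaller index. Hence
$$\Pr(Kz=0)\le(1/p+1/\beta)^k.$$
The expected size of the kernel is therefore at most $1+(1+p/\beta)^k\le3$. By Markov's inequality, the nullity is at least 6 with probability at most $3p^{-6}$. Finally, $\sum_{p\ge3}3p^{-6}<1/128$. ∎

**Lemma 4.2** *Suppose that $K$ satisfies the conclusion of Lemma 4.1, and let $F$ be a random $k\times12$ matrix. With probability at least $1-5/128$, the columns of $(K\ \ F)$ generate $\mathbb Z^k$. The same holds for $K^T$.*

**Proof:** It suffices that $(K\ \ F)$ have full row rank modulo every prime. Failure modulo $p$ means that $y^TF=0$ for some nonzero $y$ in the left kernel of $K$. For fixed $y$, this has probability at most $(1/p+1/\beta)^{12}$.

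For a small odd prime there are at most $p^5$ such vectors. They contribute at most $p^{-7}(1+p/\beta)^{12}\le3p^{-7}$, and these terms sum to less than $1/128$.

For a large prime there is at most one such vector up to scaling, and there is none unless $p$ divides $\det K$. Large primes thus contribute at most $32kw\cdot2/p_0\le1/32$.

The matrix $K^T$ has the same nullities and determinant, so the argument applies to it as well. ∎

**Lemma 4.3** *For $f\in\{0,\dots,\beta-1\}^k$, the rational vectors $K^{-1}f$ and $K^{-T}f$ can be computed exactly within the cost stated in Theorem 3.4.*

**Proof:** Starting from $f_0=f$, let
$$z_j=f_j\bmod\beta\in\{0,\dots,\beta-1\}^k,\qquad f_{j+1}=(f_j-Kz_j)/\beta.$$
The division is exact because $K\equiv I\pmod\beta$. By (13) and induction, $\|f_j\|\le2\sqrt k\,\beta^4$. Thus all entries have $O(w)$ bits.

One step takes a product with $H$ and $\tilde O(kw)$ other operations, since a Toeplitz product reduces to one multiplication of $O(kw)$-bit integers. After $8k+1$ steps,
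$$K\sum_{j=0}^{8k}\beta^jz_j\equiv f\pmod{\beta^{8k+1}}.$$
By Cramer's rule and Hadamard's inequality, each entry of $K^{-1}f$ has numerator and denominator at most $\beta^{4k}$ in absolute value. The denominator is odd. Rational reconstruction therefore recovers each entry in $\tilde O(kw)$ operations. The transpose is treated in the same way. ∎

**Proof of Theorem 3.4:** Draw $K$ and two random $k\times12$ matrices $F_1,F_2$. By Lemmas 4.1 and 4.2, with probability at least $1-15/128>7/8$,
$$K\mathbb Z^k+F_1\mathbb Z^{12}=\mathbb Z^k,\qquad K^T\mathbb Z^k+F_2\mathbb Z^{12}=\mathbb Z^k. \tag{14}$$
Assume that (14) holds.

Compute $K^{-1}F_1$ and $K^{-T}F_2$ by Lemma 4.3. Let $\Delta$ be the least common denominator of their entries. It divides $\det K$, so $\Delta\le2^{32kw}$, and it is found with $24k$ greatest common divisor computations. Define the integer matrices
$$X=\Delta K^{-1}F_1,\qquad Z=\Delta F_2^TK^{-1}.$$
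The first identity in (14) shows that $\Delta K^{-1}$ is integral. Since $ZK\equiv0\pmod\Delta$, it also shows that each congruence
$$(ZF_1)\,y_j\equiv Ze_j\pmod\Delta,\qquad j=1,\dots,k, \tag{15}$$
has a solution $y_j\in\mathbb Z^{12}$.

To find the solutions, bring the $12\times24$ matrix $(ZF_1\ \ \Delta I)$ to triangular form by unimodular column operations, and then substitute. The dimensions are fixed, so each system needs a bounded number of arithmetic operations and extended greatest common divisors on $O(kw)$-bit integers. The total cost is $\tilde O(k^2w)$. Let $Y=(y_1\ \cdots\ y_k)$.

Consider $z=K^{-1}(e_j-F_1y_j)$. The vector $Kz$ is integral, and so is $F_2^Tz$ by (15). By the second identity in (14), $z$ has an integral inner product with every integer vector. Hence $z$ is integral. Multiplying by $\Delta$, we conclude that
$$\Delta K^{-1}\equiv XY\pmod\Delta. \tag{16}$$
Reduce the entries of $X$ and $Y$ modulo $\Delta$.

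Finally, let $a,f$ be integer vectors of norm at most $2^w$. By (13),
$$|a^TK^{-1}f|\le2^{3w+1}/\tau<1/2.$$
The integer $\Delta a^TK^{-1}f$ thus has absolute value less than $\Delta/2$. By (16), it equals $[a^TXYf]_\Delta$. This is (11), and (13) gives the required accuracy of $P$. ∎

## 5 Concluding Remarks

We have shown that, given a bound on an optimal solution, a CQP with integer data can be solved to accuracy $\epsilon$ in an expected $\tilde O((1+m+l+l')SL^2)$ bit operations. For linear programming with $m\ge1$ the bound is $\tilde O(mSL^2)$.

The preconditioner does not use symmetry or monotonicity and may be useful elsewhere. For example, suppose that $H$ in Theorem 3.4 has $S\ge k$ nonzero entries. With probability at least $7/8$, any $S$ entries of $H^{-1}$, chosen adaptively, can then be obtained within $2^{-w}$ in a total of $\tilde O(kSw)$ bit operations.

The result is a worst-case complexity bound, and we make no claim about practical speed. Three questions remain open. First, our bound is quadratic in $L$, whereas the bound of [10] for one linear system is linear in the precision. Second, the stored residues occupy on the order of $NkL$ bits, up to logarithmic factors. The method thus matches conjugate gradients in time but not in storage. Third, both the preconditioner and the coordinate iteration are randomized, and we do not know a deterministic algorithm with the same cost.
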